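# Near-Quadratic Conditional Lower Bounds for Sign-Balanced Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study lower bounds for sign-balanced 2-LCP, the linear complementarity problem in which each row has at most one positive and at most one negative entry. Sumita, Kakimura and Makino solved instances of order $n$ in $O(n^3\log n)$ time, and unit instances, whose matrix entries are $0,\pm1$, in $O(n^2\log n)$ time. We show that, unless satisfiability of branching programs can be decided exponentially faster than by exhaustive search, the general problem has no $O(n^{2-\varepsilon})$ time algorithm and the unit problem has no $O(n^{4/3-\varepsilon})$ time algorithm. Under the corresponding assumption for $\forall\exists$-quantified branching programs, the exponent $2$ for the unit problem is optimal. Without any assumption, we show that refutations by variable elimination and complementarity have worst-case length $n^{2-o(1)}$ in general, while the exponent for unit instances lies between $4/3$ and $15/8$.

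## 1 Introduction

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the *linear complementarity problem* (LCP) of order $n$ asks for a vector $z$ with

$$z\ge0,\qquad Mz+q\ge0,\qquad z^\top(Mz+q)=0. \tag{1}$$

An instance with no such vector is *infeasible*. In *sign-balanced 2-LCP*, each row of $M$ has at most one positive and at most one negative entry. The instance is *unit* if, in addition, $M\in\{0,\pm1\}^{n\times n}$. We assume that $M$ is given by its list of nonzero entries, so that the input consists of $O(n)$ numbers.

Sumita, Kakimura and Makino [19] gave an $O(n^3\log n)$ time algorithm for sign-balanced 2-LCP, and an $O(n^2\log n)$ time algorithm for the unit case. Dropping the last condition of (1) leaves a system with two variables per inequality, or *TVPI system*. They observed that the LCP is at least as hard as the feasibility problem for such systems. This comparison says little about how fast an LCP algorithm could be. For unit instances, feasibility amounts to negative cycle detection, which takes near-linear randomized time for polynomially bounded integer data [5]. We know of no earlier superlinear lower bound for either LCP class, even a conditional one.

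The assumption for such a bound must be chosen with care. The Strong Exponential Time Hypothesis and the APSP, 3SUM and weighted clique hypotheses were all refuted in 2026 (see [3, 15]). We work with branching programs, as proposed by Abboud, Hansen, Vassilevska Williams and Williams [2].

A *branching program* is an acyclic digraph with a node $\mathsf{start}$ and two sinks $\mathsf{acc}$ and $\mathsf{rej}$. Every non-sink node reads one of $N$ Boolean variables and has a successor for each of its two values. The program computes a Boolean function $F$ in the obvious way. Its *size* $R$ is the number of nodes. We consider two problems.

- **BP-SAT:** is there an input on which $F$ equals $1$?
- **$\forall\exists$-BP:** is there, for every $a\in\{0,1\}^{N/2}$, some $b\in\{0,1\}^{N/2}$ with $F(a,b)=1$?

We say that either problem *has a speedup* if, for some $\delta>0$, its instances with $R\le2^{\delta N}$ can be decided in $O(2^{(1-\delta)N})$ time.

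We know of no speedup for either problem. One for BP-SAT would decide CNF formulas with $m$ clauses of unbounded width in $2^{(1-\Omega(1))N}m^{O(1)}$ time, which remains open after the recent refutations [15]. A deterministic one would also imply that $\mathsf E^{\mathsf{NP}}$ has no formulas of size $2^{o(N)}$ [2]. The hardness of $\forall\exists$-BP is a separate and less studied assumption. It is the branching program analogue of an assumption in [1].

Call an LCP instance *small* if its entries are integers of absolute value at most $n^{10}$. Our first result concerns general coefficients.

**Theorem 1.** *If, for some $\varepsilon>0$, small instances of sign-balanced 2-LCP can be decided in $O(n^{2-\varepsilon})$ time, then BP-SAT has a speedup.*

On the instances we construct, every TVPI system met by the least-element algorithm of [19] can be solved with $O(n)$ arithmetic operations. Their difficulty therefore comes from complementarity.

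For unit instances we match the exponent of [19] under the second assumption.

**Theorem 2.** *If, for some $\varepsilon>0$, small instances of unit sign-balanced 2-LCP can be decided in $O(n^{2-\varepsilon})$ time, then $\forall\exists$-BP has a speedup.*

The first assumption already separates the unit LCP from its feasibility problem by a polynomial factor.

**Theorem 3.** *If, for some $\varepsilon>0$, small instances of unit sign-balanced 2-LCP can be decided in $O(n^{4/3-\varepsilon})$ time, then BP-SAT has a speedup.*

Each reduction is deterministic, runs on a word RAM, and produces one instance. Thus a randomized LCP algorithm, or one using unit-cost arithmetic, gives a speedup in the same model.

The constructions also yield unconditional results. An *elimination refutation* of (1) is a sequence of inequalities, called *lines*, each in at most two variables and each taken up to positive scaling. A line is either an axiom $z_i\ge0$ or $(Mz+q)_i\ge0$, or follows from earlier lines by one of two rules.

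- **(E)** If a variable has opposite signs in two lines, derive their positive combination that cancels it.
- **(C)** From $z_i\ge c$ with $c>0$, derive $(Mz+q)_i\le0$. From $(Mz+q)_i\ge c$ with $c>0$, derive $z_i\le0$.

The refutation ends at its first line of the form $0\ge c$ with $c>0$. Its *length* is the number of lines. Rule (E) is Shostak's composition of inequalities [18], and the first half of (C) is the inference made by the algorithms of [19]. An infeasible TVPI system can be refuted in $O(n)$ lines. Complementarity costs almost another factor of $n$.

**Theorem 4.** *Let $\varepsilon>0$.*

*(a) Every infeasible instance of sign-balanced 2-LCP has an elimination refutation of length $O(n^2)$. There are infeasible instances of arbitrarily large order that require length $\Omega(n^{2-\varepsilon})$.*

*(b) For unit instances, the same statements hold with $O(n^{15/8}\log n)$ and $\Omega(n^{4/3-\varepsilon})$, respectively.*

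The upper bound in (b) explains why Theorem 2 uses a quantified problem; see Remark 2. Table 1 collects the results. We do not close the gap between the time bounds for general coefficients.

Table 1: Bounds for sign-balanced 2-LCP.

| | general | unit |
|---|---|---|
| running time in [19] | $O(n^3\log n)$ | $O(n^2\log n)$ |
| time exponent, if BP-SAT has no speedup | $\ge2$ | $\ge4/3$ |
| time exponent, if $\forall\exists$-BP has no speedup | $\ge2$ | $=2$ |
| exponent of refutation length | $=2$ | in $[4/3,\,15/8]$ |

The proofs use complementarity to run a sequence of path tests on one fixed network, where passing a test switches on the next. For Theorem 1, each test feeds half of a truth assignment into the network as a single number. The network has a section for each choice of the other half, and an optimal path must decode the number repeatedly in every section. The main technical step is a small parametric graph that performs this decoding.

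Several ingredients come from earlier work. The decoder adapts the recursive graphs with many parametric shortest paths due to Carstensen [8] and Mulmuley and Shah [16]; see also [12]. We need a version that outputs a chosen digit and has small slopes, so we give a full construction. The graph for Theorem 2 uses Behrend's convexity argument [4] on a layered grid with squared lengths, as in [13]. The grid for Theorem 3 is modeled on Coppersmith and Elkin [10].

The closest time lower bounds we know concern shortest cycles [14], shortest paths between $n$ pairs [11], and partially dynamic shortest paths [17]. They rest on clique and cycle hypotheses. Separating successive queries by growing offsets is a standard device in the dynamic setting. Those reductions detect whether *some* query has a short path, whereas our LCP detects whether *all* queries do.

Section 2 expresses path tests as an LCP, and Section 3 constructs the decoder. Section 4 proves Theorem 1, Section 5 proves Theorems 2 and 3, and Section 6 proves Theorem 4.

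## 2 Chains of path tests

### 2.1 Formulation as an LCP

Let $G=(V,E)$ be an acyclic digraph in which every arc $e$ carries a strictly increasing affine map $f_e$. For a path $P$, let $f_P$ be the composition of these maps along $P$. A path may have no arcs, and then $f_P$ is the identity.

A *chain* on $G$ is a list of *tests* $(s_i,t_i,x_i,\theta_i)$, $i=1,\dots,m$, with $s_i,t_i\in V$ and $x_i>0$, that satisfies the following separation condition.

**(S)** Every path $P$ ending at $t_i$ has $f_P(0)\le\theta_i$. If $P$ starts at $s_h$ for some $h<i$, then also $f_P(x_h)\le\theta_i$.

A *witness* for test $i$ is an $s_i$–$t_i$ path $P$ with $f_P(x_i)>\theta_i$. A test *passes* if it has a witness.

The *LCP of the chain* has variables $z_v$ $(v\in V)$, $g_1,\dots,g_m$ and $p_1,\dots,p_{m+1}$. Its rows include

$$z_v\ge f_e(z_u)\qquad(e=(u,v)\in E), \tag{2}$$

$$z_{s_i}\ge g_i,\qquad p_{i+1}\ge z_{t_i}-\theta_i\qquad(i=1,\dots,m), \tag{3}$$

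$$p_1\ge1,\qquad p_{m+1}\le0. \tag{4}$$

Each of these rows is complementary to its own new *dummy* variable, which occurs in no row. For $i\le m$, the row complementary to $p_i$ is

$$x_i-g_i\ge0. \tag{5}$$

The rows complementary to $z_v$, $g_i$ and $p_{m+1}$ are $0\ge0$. This is a sign-balanced instance of order $|V|+|E|+4m+3$.

**Lemma 1.** *The LCP of a chain is infeasible if and only if all tests pass.*

*Proof.* Suppose that all tests pass and that a solution exists. If $p_i>0$ with $i\le m$, complementarity gives $g_i=x_i$, so $z_{s_i}\ge x_i$. Applying (2) along a witness gives $z_{t_i}>\theta_i$, and hence $p_{i+1}>0$. Starting from $p_1\ge1$, we reach $p_{m+1}>0$, contrary to (4).

Now suppose that test $i$ fails. Put $g_h=x_h$ for $h\le i$ and $g_h=0$ for $h>i$. Let $z_v$ be the largest of the following numbers: $f_P(0)$ for paths $P$ ending at $v$, and $f_P(x_h)$ for $h\le i$ and $s_h$–$v$ paths $P$. Then $z_v\ge0$, $z_{s_h}\ge g_h$, and (2) holds.

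Put $p_1=1$ and $p_{h+1}=\max(0,z_{t_h}-\theta_h)$, and set the dummy variables to zero. By (S) and the failure of test $i$, we have $z_{t_h}\le\theta_h$ for all $h\ge i$. Thus $p_h=0$ for $h>i$, while (5) is tight for $h\le i$. This is a solution. □

**Remark 1.** Algorithm 1 of [19] repeatedly computes the least element $u$ of its current TVPI system. It then adds $(Mz+q)_i\le0$ for an index with $u_i>0$ and $(Mu+q)_i>0$. On the LCP of a chain it adds only bounds $g_i\ge x_i$. The two-variable inequalities remain acyclic, so one topological sweep finds each least element. These instances are therefore solved with $O(n^2)$ arithmetic operations, which matches Theorem 1.

### 2.2 The unit case

**Lemma 2.** *Let $G$ be an acyclic digraph with integer arc lengths, and let $(s_i,t_i,\tau_i)$, $i=1,\dots,m$, be triples with $\tau_i\in\mathbb Z$. Let the integer $B$ bound the absolute values of all path lengths and all $\tau_i$. Then there is a chain on $G$ in which the witnesses for test $i$ are exactly the $s_i$–$t_i$ paths of length at most $\tau_i$. Its LCP is unit, with integer entries of absolute value $O(m(B+1))$.*

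*Proof.* Put $f_e(x)=x-\operatorname{length}(e)$, $x_i=i(2B+1)$ and $\theta_i=x_i-\tau_i-1$. By integrality, the witnesses are as claimed. If $x=0$, or if $x=x_h$ with $h<i$, then every path satisfies $f_P(x)\le x_i-(2B+1)+B\le\theta_i$. Hence (S) holds. □

## 3 Reading digits by a parametric shortest path

From now on, $k$ is a fixed positive integer and $W$ is a sufficiently large power of two. We write $[W]=\{0,\dots,W-1\}$ and $K=W^k$. In the constructions, constants hidden by $O(\cdot)$ may depend on $k$.

In a *parametric graph*, arc $e$ has cost $\alpha_e+\beta_e\lambda$ with $\alpha_e,\beta_e\in\mathbb Z$. The *slope* of a path is the sum of its coefficients $\beta_e$. We encode $a\in[W]^k$ by the integer

$$\lambda(a)=\sum_{j=1}^k a_j\omega_j,\qquad\text{where }\omega_j=(4W)^{k-j}.$$

This encoding is injective, and $0\le\lambda(a)<(4W)^k=O(K)$.

**Lemma 3.** *There are acyclic parametric graphs $\Gamma_1,\dots,\Gamma_k$, called readers, each with one entry and with exits indexed by $[W]$, that have the following properties.*

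1. *Each reader has $O(W^2)$ vertices and arcs, and its paths have $O(1)$ arcs. Moreover, $|\alpha_e|=O(K^2)$ and $|\beta_e|=O(K)$.*
2. *For $a\in[W]^k$, the reader $\Gamma_j$ has a unique cheapest path from the entry to the set of exits at $\lambda=\lambda(a)$. This path, called the honest path for $a$, ends at exit $a_j$.*
3. *The cost $C(a)$ of the honest path at $\lambda(a)$ and its slope $\kappa(a)$ do not depend on $j$. They can be computed with $O(1)$ arithmetic operations.*
4. *Different vectors $a$ have different honest paths, each with at least two arcs.*

We describe the readers by programs acting on an integer register $y$. A *toll* charges an amount depending on $y$ and $\lambda$, and leaves $y$ unchanged. A *move* chooses some $\xi\in[W]$ and changes $y$.

Put $Y=3^kW$ and $\Lambda=26Y$. For $\sigma\in\{+1,-1\}$, define the program $\Pi_j^\sigma$ recursively as follows. Its purpose is to add $\sigma a_j$ to the register.

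**Program $\Pi_j^\sigma$**

**Step 1.** Pay the toll $2\sigma\lambda y$.

**Step 2.** For $i=1,\dots,j-1$: pay $\sigma\omega_iy^2$, run $\Pi_i^{+1}$ with all its charges multiplied by $\Lambda$, and pay $-\sigma\omega_iy^2$.

**Step 3.** Choose $\xi\in[W]$, pay $\omega_j\xi^2$, and replace $y$ by $y+\sigma\xi$.

**Step 4.** For $i=j-1,\dots,1$: pay $\sigma\omega_iy^2$, run $\Pi_i^{-1}$ with all its charges multiplied by $\Lambda$, and pay $-\sigma\omega_iy^2$.

**Step 5.** Pay the toll $-2\sigma\lambda y$.

Every toll uses the current value of $y$. The recursive calls add and then remove the more significant digits, and the quadratic tolls cancel the influence of those digits on the choice in Step 3.

A run is *bounded* if $|y|\le Y$ throughout. The program makes $3^{j-1}$ moves, so every run starting at $y=0$ is bounded. A run of $\Pi_j^\sigma$ has *displacement* $d$ if it changes $y$ by $\sigma d$ in total. It is *honest* for $a$ if Step 3 chooses $a_j$ and all recursive calls are honest. An honest run has displacement $a_j$.

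**Lemma 4.** *Fix $a\in[W]^k$ and let $\lambda=\lambda(a)$. There are integers $C_1,\dots,C_k$, independent of $\sigma$ and of the initial register value, such that every bounded run of $\Pi_j^\sigma$ with displacement $d$ costs at least*

$$C_j+\tfrac12\omega_j|d-a_j|.$$

*A bounded run costs exactly $C_j$ if and only if it is honest.*

*Proof.* Let $\mu_i=\sum_{h\ge i}a_h\omega_h$. Then

$$\mu_1=\lambda,\qquad \mu_i=a_i\omega_i+\mu_{i+1},\qquad 0\le\mu_{i+1}\le\omega_i/4,\qquad \mu_i\le W\omega_i.$$

We prove the lemma by induction on $j$, with

$$C_j=\omega_ja_j^2-2\mu_ja_j+2\Lambda\sum_{i<j}C_i.$$

For $j=1$, all sums over $i<j$ below are empty.

Consider a bounded run. For $i<j$, let $d_i$ and $d_i'$ be the displacements of the calls with index $i$ in Steps 2 and 4, respectively. Put

$$e_i=d_i-d_i',\qquad \Delta_i=|d_i-a_i|+|d_i'-a_i|,$$

so that $|e_i|\le\Delta_i$. Define $\delta_j=\sigma\xi$ and $\delta_i=\delta_{i+1}+e_i$. If the call with index $i$ in Step 2 takes the register from $y_i$ to $y_i+d_i$, then the call in Step 4 takes it from $y_i+d_i+\delta_{i+1}$ to $y_i+\delta_i$. The whole run changes the register by $\delta_1$. Hence

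$$d=\xi+\sigma\sum_{i<j}e_i. \tag{6}$$

The four tolls around the two calls with index $i$ sum to

$$\sigma\omega_i\left[y_i^2-(y_i+d_i)^2+(y_i+d_i+\delta_{i+1})^2-(y_i+\delta_i)^2\right]
=\sigma\omega_i\left[2d_i\delta_{i+1}-e_i(2y_i+\delta_i+\delta_{i+1})\right].$$

Steps 1 and 5 together cost $-2\sigma\mu_1\delta_1$. By the identity $\mu_i\delta_i=\mu_ie_i+a_i\omega_i\delta_{i+1}+\mu_{i+1}\delta_{i+1}$, this equals

$$-2\mu_j\xi-2\sigma\sum_{i<j}(\mu_ie_i+a_i\omega_i\delta_{i+1}).$$

Thus the charges outside the recursive calls total $\omega_j\xi^2-2\mu_j\xi+\sigma\sum_{i<j}E_i$, where

$$E_i=2\omega_i(d_i-a_i)\delta_{i+1}-e_i\bigl(\omega_i(2y_i+\delta_i+\delta_{i+1})+2\mu_i\bigr).$$

Since the run is bounded, $|y_i|\le Y$ and $|\delta_i|\le2Y$. Therefore $|E_i|\le12Y\omega_i\Delta_i$. By induction, the two calls with index $i$ cost at least $2\Lambda C_i+13Y\omega_i\Delta_i$. Finally, $\xi-a_j$ is an integer, so

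$$(\omega_j\xi^2-2\mu_j\xi)-(\omega_ja_j^2-2\mu_ja_j)=\omega_j(\xi-a_j)^2-2\mu_{j+1}(\xi-a_j)\ge\tfrac12\omega_j|\xi-a_j|.$$

Adding these estimates, the run costs at least

$$C_j+\tfrac12\omega_j|\xi-a_j|+\sum_{i<j}Y\omega_i\Delta_i. \tag{7}$$

The claimed bound follows from (6), because $\omega_i\ge\omega_j$ and $\Delta_i\ge|e_i|$.

If the cost is $C_j$, then (7) forces $\xi=a_j$ and $\Delta_i=0$ for all $i<j$. All $E_i$ then vanish. Each call with index $i$ must therefore cost exactly $\Lambda C_i$, and is honest by induction. Conversely, an honest run has $\xi=a_j$ and $E_i=0$, and its calls cost $\Lambda C_i$. Its cost is thus $C_j$. □

*Proof of Lemma 3.* The reader $\Gamma_j$ runs $\Pi_i^{+1}$ for every $i\ne j$, and then runs $\Pi_j^{+1}$. Before each of these $k$ programs, the register is reset to zero at no cost. After unfolding the recursion, there are $O(1)$ instructions.

Take a vertex for each position in this sequence and each register value $|y|\le Y$, and an arc for each possible execution of an instruction. The entry is the first position with $y=0$. Exit $\xi$ is the last position with $y=\xi$.

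There are $O(W^2)$ arcs. A charge is multiplied by $\Lambda$ at most $k-1$ times, so

$$|\beta_e|\le2Y\Lambda^{k-1}=O(K),\qquad|\alpha_e|\le\omega_1Y^2\Lambda^{k-1}=O(K^2).$$

This proves the first property. Lemma 4 gives the second, with $C(a)=\sum_iC_i$.

The slope $\kappa_i$ of an honest run of $\Pi_i^\sigma$ satisfies $\kappa_i=-2a_i+2\Lambda\sum_{h<i}\kappa_h$, whatever the sign and the initial value. Thus $\kappa(a)=\sum_i\kappa_i$, which proves the third property. On the honest path, the top-level run of $\Pi_i^{+1}$ has at least three instructions and ends with $y=a_i$. This proves the fourth. □

## 4 Lower bound for sign-balanced 2-LCP

We first simulate a branching program by readers. We then replace the parameter $\lambda$ by the value that the inequalities (2) carry along a path.

Let $F$ have size $R\le W$ and $N=2k\log_2W$ variables. Regard its input as a pair $(a,b)\in[W]^k\times[W]^k$. For a node $\nu$, let $j(\nu)=j$ if $\nu$ reads a bit of $a_j$, and let $j(\nu)=1$ if it reads no bit of $a$. We regard each sink as its own successor.

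List the values of $b$ as $b^0,\dots,b^{K-1}$. The simulation has $L=RK$ *rounds* $\ell=0,\dots,L-1$, and round $\ell$ uses $b=b^{\lfloor\ell/R\rfloor}$.

The parametric graph $H$ has a vertex $(\ell,\nu)$ for every $0\le\ell\le L$ and every node $\nu$. For $\ell<L$, this vertex is the entry of a private copy of $\Gamma_{j(\nu)}$. For exit $\xi$ of that copy, let $\nu'$ be the successor of $\nu$ when $a_{j(\nu)}=\xi$ and $b=b^{\lfloor\ell/R\rfloor}$. We add an arc of cost zero as follows.

- If $R$ does not divide $\ell+1$, join the exit to $(\ell+1,\nu')$.
- If $R$ divides $\ell+1$, join the exit to $(\ell+1,\mathsf{start})$ when $\nu'=\mathsf{rej}$. Otherwise the exit is a dead end.

Let $s=(0,\mathsf{start})$ and $t=(L,\mathsf{start})$. The graph $H$ has size $O(R^2W^2K)$.

**Lemma 5.** *At $\lambda=\lambda(a)$, an $s$–$t$ path in $H$ has cost at most $LC(a)$ if and only if it is honest in every reader that it crosses. Such a path exists if and only if $F(a,b)=0$ for all $b$.*

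*Proof.* Every $s$–$t$ path crosses exactly $L$ readers, so Lemma 3 gives the first statement. A path from $s$ that is honest in every reader simulates $F(a,b^0),F(a,b^1),\dots$ in turn. Each computation reaches a sink within its $R$ rounds, and the path continues exactly when that sink is $\mathsf{rej}$. □

Choose an integer $A\ge2$ with $A=O(K^2)$ that bounds all of the following: the number of arcs on any path of $H$, the numbers $L$, $|C(a)|$ and $|\beta_e|$, and the numbers $|\alpha_e+\beta_e\lambda|$ for $-1\le\lambda\le(4W)^k$. Put $Q=8A^4$, and give arc $e$ the strictly increasing map

$$f_e(x)=x-\frac{\alpha_e+\beta_e(x-1)}{Q}.$$

**Lemma 6.** *Let $P$ be a path in $H$, let $0\le x\le(4W)^k$, and let $c$ be the cost of $P$ at $\lambda=x-1$. Then*

$$|f_P(x)-x|\le\tfrac1{16},\qquad\bigl|Q(x-f_P(x))-c\bigr|\le\tfrac14.$$

*Proof.* Apply the maps of $P$ one at a time. While the current value is within $1$ of $x$, the next map changes it by at most $2A/Q$. By induction, every intermediate value is within $2A^2/Q\le1/16$ of $x$.

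The number $Q(x-f_P(x))$ is the sum of $\alpha_e+\beta_e(x'-1)$ over the arcs of $P$, where $x'$ is the value entering $e$. Replacing each $x'$ by $x$ changes this sum by at most $A\cdot A\cdot2A^2/Q=1/4$. □

*Proof of Theorem 1.* We may assume $\varepsilon\le1$. Fix $k\ge9/\varepsilon$ and put $\delta=1/(2k)$. Let $F$ have size $R\le2^{\delta N}$. After adding fewer than $2k$ unused variables, we have $2^N=W^{2k}$ and $R\le W$.

Construct $H$ and the maps $f_e$. For each $a\in[W]^k$, in increasing order of $\lambda(a)$, take the test $(s,t,x_a,\theta_a)$ with

$$x_a=\lambda(a)+1,\qquad\theta_a=x_a-\frac{LC(a)+1/2}{Q}.$$

We have $|\theta_a-x_a|\le(A^2+1/2)/Q\le1/16$. If $x$ is zero or the input of an earlier test, then $x\le x_a-1$. Lemma 6 then gives $f_P(x)\le x_a-15/16<\theta_a$ for every path $P$. Thus (S) holds.

Path costs at $\lambda(a)$ are integers. By Lemma 6, an $s$–$t$ path is therefore a witness for test $a$ exactly when its cost at $\lambda(a)$ is at most $LC(a)$. By Lemmas 1 and 5, the LCP of the chain is infeasible if and only if $F$ is unsatisfiable.

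Its order satisfies $K\le n=O(R^2W^2K)=O(W^{k+4})$. Multiplying the rows by $2Q$ makes all entries integers of absolute value $O(K^9)$, so the instance is small. It can be written down in $n(\log n)^{O(1)}$ time. Since $(k+4)(2-\varepsilon)\le2k-1$ and $k\ge9$, constructing and deciding it takes

$$O(W^{2k-1})=O(2^{(1-\delta)N})$$

time. □

## 5 Lower bounds for unit sign-balanced 2-LCP

In a unit instance, the maps $f_e$ are translations. The best path between two vertices then does not depend on the value fed in, so information must be supplied through the endpoints of the tests.

### 5.1 The quadratic bound

*Proof of Theorem 2.* Assume $\varepsilon\le1$, fix $k\ge9/\varepsilon$, and put $\delta=1/(2k(k+2))$. Let $F$ have size $R\le2^{\delta N}$. Pad both quantifier blocks with $O(1)$ unused variables so that $a,b\in[W]^k$. Then $2^N=W^{2k}$ and $R^{k+2}\le W$.

We construct a layered graph in two parts. The first part has $Rk+1$ layers. Each layer consists of the pairs $(y,\nu)$, where $y\in\{0,\dots,R(W-1)\}^k$ and $\nu$ is a node of $F$. The steps between consecutive layers are indexed lexicographically by $(r,j)$, with $1\le r\le R$ and $1\le j\le k$.

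In step $(r,j)$, the vertex $(y,\nu)$ has an outgoing arc for every $(\xi,\zeta)\in[W]^2$ satisfying

$$y_j=R\xi+(r-1)(\zeta-\xi). \tag{8}$$

This arc has length $(\zeta-\xi)^2$ and adds $\zeta-\xi$ to $y_j$. The new coordinate is $(R-r)\xi+r\zeta$, which is in range. If $\nu$ reads a bit of $a_j$ or $b_j$, the arc replaces $\nu$ by its successor under $a_j=\xi$ and $b_j=\zeta$. Otherwise it keeps $\nu$.

The second part has $k+1$ layers, each a copy of $[W]^k$. For each $b\in[W]^k$, an arc of length zero joins $(Rb,\mathsf{acc})$ in the last layer of the first part to $b$ in the first layer of the second. In step $j$ of the second part, an arc may change coordinate $j$ from its value $\zeta$ to any $\xi\in[W]$. Its length is $-R(\zeta-\xi)^2$.

Let $s_a=(Ra,\mathsf{start})$ in the very first layer, and let $t_a=a$ in the very last. We claim that an $s_a$–$t_a$ path of length at most zero exists if and only if $F(a,b)=1$ for some $b$.

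Consider an $s_a$–$t_a$ path that enters the second part at $b$. Its second part has length $-R\|b-a\|_2^2$. In its first part, the $R$ increments of coordinate $j$ sum to $R(b_j-a_j)$. Their squares sum to at least $R(b_j-a_j)^2$, with equality only if every increment is $b_j-a_j$.

Thus the path has nonnegative length. If its length is zero, then just before step $(r,j)$ we have $y_j=Ra_j+(r-1)(b_j-a_j)$, and the next arc has $\zeta-\xi=b_j-a_j$. By (8), $\xi=a_j$ and $\zeta=b_j$. The path therefore follows the computation of $F(a,b)$, and this computation reaches $\mathsf{acc}$.

Conversely, suppose that $F(a,b)=1$, and choose $(\xi,\zeta)=(a_j,b_j)$ in every step $(r,j)$. For each $r$, the computation advances at least once unless it is already at a sink. The path thus reaches $(Rb,\mathsf{acc})$ and extends to $t_a$ with total length zero. This proves the claim.

Apply Lemma 2 to the $K$ triples $(s_a,t_a,0)$, with $B=O(RW^2)$. By Lemma 1, the resulting unit LCP is infeasible exactly when $\forall a\,\exists b\;F(a,b)=1$. Its order satisfies

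$$K\le n=O(R^{k+2}W^{k+2})=O(W^{k+3}).$$

Its entries are $O(W^{k+3})$, so it is small. As before, constructing and deciding it takes $O(W^{2k-1})=O(2^{(1-\delta)N})$ time. □

### 5.2 A bound from satisfiability

We now modify the graph $H$ so that a vertex records the slope accumulated along the path. Prescribing the endpoints then prescribes the slope, and $\lambda$ acts as a Lagrange multiplier. The bound $|\beta_e|=O(K)$ in Lemma 3 keeps this graph small.

*Proof of Theorem 3.* Assume $\varepsilon\le1$, fix $k\ge9/\varepsilon$, and put $\delta=1/(4k)$. Let $F$ have size $R\le2^{\delta N}$. After padding, $2^N=W^{4k}$ and $R\le W$. Write the input as $(a,b,c)$ with $a,b\in[W]^k$ and $c\in[W]^{2k}$. Define $j(\nu)$, $L=RK$ and the rounds as in Section 4.

By Bertrand's postulate, there are distinct primes $\pi_1,\dots,\pi_{2k}$ with $W\le\pi_i=O(W)$. Their product $\bar\pi$ is $\Theta(K^2)$. For $h\in[\bar\pi]$, define $c(h)\in[W]^{2k}$ by

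$$c(h)_i=(h\bmod\pi_i)\bmod W.$$

By the Chinese remainder theorem, every $c$ arises in this way. Put $\pi(\nu)=\pi_i$ if $\nu$ reads a bit of $c_i$, and $\pi(\nu)=1$ if it reads no bit of $c$.

Every vertex of the new graph carries an integer *height* $\eta$ with $|\eta|\le Z$, where $Z$ is chosen below. A *lifted reader* has vertices $(u,\eta)$. For each arc $e=(u,v)$ of the reader, it has the arcs $(u,\eta)\to(v,\eta+\beta_e)$ of length $\alpha_e$, whenever both heights are in range.

Take vertices $(\ell,\nu,\eta)$ for $0\le\ell\le L$. For each $\ell<L$, each node $\nu$ and each $\rho\in[\pi(\nu)]$, take a private lifted copy of $\Gamma_{j(\nu)}$. Join $(\ell,\nu,\eta)$ by an arc of length zero to the entry at height $\eta$ in the copy with $\rho=\eta\bmod\pi(\nu)$.

Consider exit $\xi$ at height $\eta'$ in this copy. Let $\nu'$ be the successor of $\nu$ under $a_{j(\nu)}=\xi$, $b=b^{\lfloor\ell/R\rfloor}$ and, if $\nu$ reads a bit of $c_i$,

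$$c_i=\bigl((\rho-\ell(\eta'-\rho))\bmod\pi_i\bigr)\bmod W. \tag{9}$$

Join the exit to round $\ell+1$ by the two rules of Section 4, keeping the height $\eta'$.

A path has $O(RK)$ arcs, and each changes the height by $O(K)$. We can therefore choose $Z=O(RK^2)$ so that the height restriction affects no path starting at a height in $[\bar\pi]$, and so that the targets below exist.

For every $a\in[W]^k$ and $h\in[\bar\pi]$, take the triple

$$s_{a,h}=(0,\mathsf{start},h),\qquad t_{a,h}=(L,\mathsf{start},h+L\kappa(a)),\qquad\tau_{a,h}=L\bigl(C(a)-\kappa(a)\lambda(a)\bigr).$$

Every $s_{a,h}$–$t_{a,h}$ path crosses $L$ readers and has total slope $L\kappa(a)$. Its length thus equals its parametric cost at $\lambda(a)$ minus $L\kappa(a)\lambda(a)$. By Lemma 3, the length is at most $\tau_{a,h}$ exactly when the path is honest for $a$ in every reader.

On an honest path from $s_{a,h}$, round $\ell$ starts at height $\eta=h+\ell\kappa(a)$ and ends at height $\eta'=\eta+\kappa(a)$. Hence $\eta-\ell(\eta'-\eta)=h$, and (9) equals $c(h)_i$. The path therefore simulates $F(a,b,c(h))$ for each $b$ in turn. It reaches $t_{a,h}$ if and only if all these computations reject.

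By Lemmas 1 and 2, we obtain a unit LCP that is infeasible exactly when $F$ is unsatisfiable. There are $\Theta(K^3)$ tests and $O(LRW)$ lifted readers, each of size $O(W^2Z)$. Thus

$$K^3\le n=O(R^3W^3K^3)=O(W^{3k+6}).$$

We may take $B=O(LK^2)=O(K^4)$, so the instance is small. Since $(3k+6)(4/3-\varepsilon)\le4k-1$ and $k\ge9$, constructing and deciding it takes $O(W^{4k-1})=O(2^{(1-\delta)N})$ time. □

## 6 Length of elimination refutations

### 6.1 Lower bounds

Consider an elimination refutation of the LCP of a chain. The only lines that can contain a dummy variable say that it is nonnegative or nonpositive, and combining them gives $0\ge0$. Applying (C) at an index whose row is zero also gives $0\ge0$. We ignore all these lines. The remaining applications of (C) derive $g_h\ge x_h$ or $p_h\le0$.

Call the single-variable axioms and the conclusions of (C) *bounds*. Extend $G$ to an acyclic digraph $G^+$ by adding vertices $g_h$ and $p_h$, and an arc for each inequality in (3). No arc enters $g_h$, and no arc leaves $p_h$.

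By induction, we can associate with every line a path $P$ of $G^+$ such that the line reads

$$X'\ge f_P(X).$$

Here $X$ is either the variable at the start of $P$ or the constant of an available lower bound on it. Likewise, $X'$ is either the variable at the end of $P$ or the constant of an available upper bound on it. A bound has a path with no arcs, an axiom in (2) or (3) has a path with one arc, and (E) concatenates the paths of its premises.

**Lemma 7.** *For each test $i$, the path of some line contains a witness for test $i$ as a subpath.*

*Proof.* Suppose that this fails for $i$. Call the following bounds *permitted*:

- the nonnegativity bounds, $p_1\ge1$, and $g_h\ge x_h$ for $h\le i$;
- the bounds $g_h\le x_h$ for all $h$, and $p_h\le0$ for $h>i$.

We first prove the following statement.

$(*)$ If the path $P$ of a line ends at $p_h$ with $h>i$, and $x$ is a permitted lower bound on its first vertex, then $f_P(x)\le0$.

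If $P$ has no arcs, then $x=0$. Otherwise the part $P'$ of $P$ inside $G$ ends at $t_{h-1}$, and $f_P(x)=f_{P'}(x)-\theta_{h-1}$. Either $x=0$, or $P'$ starts at $s_{h'}$ and $x=x_{h'}$ for some $h'\le i\le h-1$. By (S), a positive value requires $h'=i=h-1$. Then $P'$ is a witness for test $i$, which we have excluded. This proves $(*)$.

All single-variable axioms are permitted. Suppose that some derived bound is not, and consider the first one.

If it is $g_h\ge x_h$ with $h>i$, its premise is $p_h\ge f_P(x)$ with $f_P(x)>0$ and $x$ permitted. This contradicts $(*)$.

If it is $p_h\le0$ with $h\le i$, its premise is a line $x'\ge f_P(g_h)$ that is violated at $g_h=x_h$, where $x'$ is a permitted upper bound. Either $P$ has no arcs and $x'=x_h$, or $P$ ends at some $p_{h'}$ with $h'>i$ and $x'=0$. In the first case the line holds at $x_h$ trivially, and in the second it holds by $(*)$. This is again a contradiction.

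Hence all bounds are permitted, and the last line is a false inequality $x'\ge f_P(x)$ with permitted $x$ and $x'$. If $P$ ends at $g_h$, it has no arcs and $x\le x_h=x'$. If it ends at $p_h$, then $h>i$ and $f_P(x)\le0=x'$ by $(*)$. In both cases the line is true, a contradiction. □

The counting step below is the usual bound on the number of short substrings generated by a grammar [9].

*Proof of the lower bounds in Theorem 4.* Let $D=O(1)$ bound the number of arcs on a path through a reader. Call a path *short* if it has between $2$ and $D$ arcs.

When a short path first appears inside the path of a line, that line is obtained by (E), and the short path crosses the junction of the two premises. At most $D^2$ short subpaths cross a given junction. Thus a refutation of length $T$ contains at most $D^2T$ different short paths.

Let $F$ be the program with $R=2$ and $\mathsf{start}=\mathsf{rej}$. The instance of Section 4 is infeasible and has order $n=O(W^{k+2})$. The witness for test $a$ crosses $L\ge K$ readers honestly. By Lemma 3, each crossing determines both $a$ and its round. Lemma 7 therefore gives $D^2T\ge K^2$, that is,

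$$T=\Omega\bigl(n^{2k/(k+2)}\bigr).$$

The unit instance of Section 5.2 is infeasible and has order $n=O(W^{3k+3})$. A crossing of a lifted reader by the witness for $(a,h)$ determines $a$, the round $\ell$, and the entry height $h+\ell\kappa(a)$. It hence determines $h$ as well. Lemma 7 gives $D^2T\ge KL\bar\pi\ge K^4$, that is,

$$T=\Omega\bigl(n^{4k/(3k+3)}\bigr).$$

Taking $k$ large in terms of $\varepsilon$ and letting $W$ grow proves both bounds. □

### 6.2 Upper bounds

We use two published results. For the first, regard the two-variable inequalities of a sign-balanced TVPI system as arcs, as in (2). Call a single-variable inequality *basic* if it belongs to the system or is obtained by composing the arcs of a simple cycle.

**Theorem 5** (Shostak [18]; see [19, Theorem 6])**.** *If a sign-balanced TVPI system is infeasible, then some false inequality without variables belongs to the system, or is obtained by composing the arcs of a simple cycle, or is obtained by composing a basic lower bound, the arcs of a simple path (possibly with no arcs), and a basic upper bound.*

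**Theorem 6** (Bodwin [6])**.** *Given $p$ vertex pairs in a digraph with $r$ vertices and positive arc lengths, there is a subgraph with $O(r+r^{2/3}p)$ arcs that preserves the distances of these pairs.*

Theorem 6 extends to digraphs without negative cycles. Indeed, we may make the lengths nonnegative by a potential, and then add a sufficiently small positive number to each of them.

*Proof of the upper bound in Theorem 4(a).* Run the algorithm described in Remark 1 on the infeasible instance. No index is used twice, so its system becomes infeasible after at most $n$ additions.

When it adds $(Mz+q)_i\le0$, the current system $S$ is feasible, but $S\cup\{z_i\le0\}$ is not. The composition supplied by Theorem 5 must then use $z_i\le0$ as its upper bound. Omitting this bound, we derive $z_i\ge c$ with $c>0$ in $O(n)$ lines. Rule (C) now gives the added inequality. The final system is refuted in $O(n)$ further lines by Theorem 5. □

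For a unit system, represent $z_v\ge z_u-c$ by an arc $(u,v)$ of length $c$. Represent $z_v\ge-c$ by an arc $(v_0,v)$ of length $c$, where $v_0$ is a new vertex with no entering arcs. If the system is feasible, this digraph has no negative cycle, and the least element is $z_v=-\operatorname{dist}(v_0,v)$. The *distance line* of a pair $(u,v)$ is the inequality represented by an arc $(u,v)$ of length $\operatorname{dist}(u,v)$.

**Lemma 8.** *For a feasible unit system in $n$ variables and a set $T$ of $O(n^{1/8})$ vertices, the distance lines of all pairs of distinct vertices in $T$ at finite distance can be derived by $O(n\log n)$ applications of (E).*

*Proof.* There are $p=O(n^{1/4})$ such pairs. Fix a simple shortest path for each, and put $h=\lceil n^{1/4}\rceil$. Random sampling shows that some set $U\supseteq T$ of size $O(n^{3/4}\log n)$ meets every $h$ consecutive vertices on these paths.

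Form a digraph on $U$ with an arc $(u,v)$ of length $\operatorname{dist}(u,v)$ whenever $u\ne v$ and some shortest $u$–$v$ path has at most $h$ arcs. It preserves the distances of the $p$ pairs. By Theorem 6, so does a subgraph with

$$O(|U|+|U|^{2/3}p)=O(n^{3/4}\log n)$$

arcs. Derive the inequality of each of these arcs in at most $h$ steps. Then derive each distance line along a simple path of the subgraph, in at most $|U|$ steps. Both stages take $O(n\log n)$ steps. □

*Proof of the upper bound in Theorem 4(b).* Divide the additions made by the algorithm into batches of $\lceil n^{1/8}\rceil$. For one batch, let $T$ consist of $v_0$, the indices $i$ selected during the batch, and the endpoints of the arcs added during it. Apply Lemma 8 to the system at the start of the batch.

When index $i$ is selected, the current digraph has a simple shortest $v_0$–$i$ path of negative length. Cut this path at the vertices of $T$. Each of the at most $|T|$ pieces is either an arc added earlier in the batch, or a shortest path of the digraph at the start of the batch. Their inequalities have already been derived. Hence $O(|T|)$ further lines give $z_i\ge c$ with $c>0$, and (C) applies.

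A batch thus takes $O(n\log n+|T|^2)=O(n\log n)$ lines. There are $O(n^{7/8})$ batches, and the final system is refuted in $O(n)$ lines. This completes the proof of Theorem 4. □

**Remark 2.** For a small unit instance, the refutation above uses polynomially bounded integers. A solvable small unit instance has a polynomially bounded integer solution, given by shortest distances. Both answers therefore have certificates that can be checked in $n^{15/8}(\log n)^{O(1)}$ time.

Suppose that a deterministic reduction, running in time nearly linear in its output, mapped BP-SAT to small unit instances of order $2^{(1/2+\gamma)N}$ for a fixed $\gamma<1/30$. Unsatisfiability of the branching programs would then have certificates checkable in $2^{(1-\Omega(1))N}$ time. This is a barrier of the kind introduced by Carmosino et al. [7]. Replacing $\forall\exists$-BP by BP-SAT in Theorem 2 through such a reduction would itself give a nondeterministic speedup for unsatisfiability.

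## References

[1] A. Abboud, K. Bringmann, D. Hermelin and D. Shabtay. Scheduling lower bounds via AND subset sum. *Proceedings of ICALP*, 2020.

[2] A. Abboud, T. D. Hansen, V. Vassilevska Williams and R. Williams. Simulating branching programs with edit distance and friends, or: a polylog shaved is a lower bound made. *Proceedings of STOC*, 2016. arXiv:1511.06022.

[3] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[4] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, **32** (1946), pp. 331–332.

[5] A. Bernstein, D. Nanongkai and C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. *Proceedings of FOCS*, 2022.

[6] G. Bodwin. New results on linear size distance preservers. *SIAM Journal on Computing*, **50** (2021).

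[7] M. L. Carmosino, J. Gao, R. Impagliazzo, I. Mihajlin, R. Paturi and S. Schneider. Nondeterministic extensions of the strong exponential time hypothesis and consequences for non-reducibility. *Proceedings of ITCS*, 2016.

[8] P. J. Carstensen. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. Ph.D. thesis, University of Michigan, 1983.

[9] M. Charikar, E. Lehman, D. Liu, R. Panigrahy, M. Prabhakaran, A. Sahai and A. Shelat. The smallest grammar problem. *IEEE Transactions on Information Theory*, **51** (2005).

[10] D. Coppersmith and M. Elkin. Sparse sourcewise and pairwise distance preservers. *SIAM Journal on Discrete Mathematics*, **20** (2006).

[11] M. Dalirrooyfard, C. Jin, V. Vassilevska Williams and N. Wein. Approximation algorithms and hardness for $n$-pairs shortest paths and all-nodes shortest cycles. arXiv:2204.03076, 2022.

[12] K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. arXiv:1811.05115, 2018.

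[13] A. Kosowski, P. Uznański and G. Zuzic. Hardness of exact distance queries in sparse graphs through hub labeling. *Proceedings of PODC*, 2019.

[14] A. Lincoln, V. Vassilevska Williams and R. Williams. Tight hardness for shortest cycles and paths in sparse graphs. *Proceedings of SODA*, 2018. arXiv:1712.08147.

[15] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

[16] K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *Journal of Computer and System Sciences*, **63** (2001).

[17] B. Saha, V. Vassilevska Williams, Y. Xu and C. Ye. Fine-grained optimality of partially dynamic shortest paths and more. arXiv:2407.09651, 2024.

[18] R. Shostak. Deciding linear inequalities by computing loop residues. *Journal of the ACM*, **28** (1981), pp. 769–779.

[19] H. Sumita, N. Kakimura and K. Makino. Sparse linear complementarity problems. Technical Report METR 2013–02, University of Tokyo, 2013. Journal version: The linear complementarity problems with a few variables per constraint. *Mathematics of Operations Research*, **40** (2015), pp. 1015–1026.
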